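\documentclass[onecolumn,11pt]{IEEEtran}
\usepackage{amsmath,amsthm,amssymb}
\usepackage[linesnumbered,ruled,vlined]{algorithm2e}
\usepackage{xspace}

\newcommand{\toro}{{\tt TORO}\xspace}
\newcommand{\actions}{\mathcal{A}}
\newcommand{\dist}{\operatorname{dist}}
\newcommand{\val}{\operatorname{val}}
\newtheorem{problem}{Problem}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{corollary}{Corollary}[section]
\newtheorem{observation}{Observation}[section]
\theoremstyle{definition}
\newtheorem{remark}{Remark}

\begin{document}

\title{Approximating Tabletop Rearrangement with Overhand Grasps:
A Tight Factor of 4 for Closed Tours on Acyclic Unit-Disc Instances,
and Bounds on Grasps}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
This paper examines how well labeled tabletop rearrangement can be
approximated when start and goal poses overlap. A plan is judged first
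by its number of pick-and-place actions and then by the travel of the
end-effector. Han, Stiffler, Krontiris, Bekris and Yu proved that
finding an optimal plan is NP-hard. It is shown here that travel is
NP-hard to approximate within $4-\varepsilon$, for every
$\varepsilon>0$. This holds even when the objects are unit discs, the
dependency graph is acyclic, and the end-effector finishes where it
started. For the same instances, a polynomial-time algorithm uses the
fewest actions and travels at most $4$ times as far as the best plan
with that many actions. The approximation threshold of this class is
therefore exactly $4$, unless $\mathrm{P}=\mathrm{NP}$. For arbitrary
dependency graphs, the number of actions can be approximated within
$3/2+\varepsilon$ when the objects have comparable sizes and bounded
aspect ratio. Assuming the Unique Games Conjecture, for every
$\varepsilon>0$ there is a fixed rectangular footprint for which the
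ratio $3/2-\varepsilon$ is NP-hard.
\end{abstract}

\section{Introduction}

Packaging, sorting and tidying tasks often ask a robot to take similar
objects from one layout on a table to another. With overhand grasps,
an object is lifted clear of the others, so the only obstruction is an
object that still occupies the place where another must go. Two
quantities then determine how long the task takes: the number of grasps
and the distance covered by the end-effector.

Han et al.~\cite{Han17,Han18} formalized this task as \emph{Tabletop
Object Rearrangement with Overhand grasps} (\toro) and proved that
cost-optimal \toro is NP-hard. Their reduction uses cycles of objects
that block one another, which have to be broken by moving objects to
temporary locations. Their pipeline first chooses these objects and
then minimizes travel, using exact solvers or heuristics. This leaves
open what solution quality can be guaranteed in polynomial time.

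The main result of this paper concerns travel. It shows that overlaps
make the problem much harder even when there is no cycle to break. For
unit discs with acyclic dependencies and a single rest position, the
least travel of a plan with the fewest actions is NP-hard to
approximate within $4-\varepsilon$ (Theorem~\ref{t:travel-hard}), and
it can be approximated within $4$ (Theorem~\ref{t:travel-alg}). Without
overlaps, the ratio $9/5$ has long been available~\cite{FHK78}.

The constant has a simple source. Consider a row of objects, each of
which must advance one step into the place of the next. The
end-effector has to reach the front of the row and then work backward,
with one loaded step and two empty steps per object. Counting the
approach, it covers the row four times. If many rows share the same
track, in both directions, and can be served together, almost all the
empty steps can be filled with loads. The reduction makes it NP-hard to
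tell whether nearly all rows can be served together or nearly none can.
The algorithm shows that four passes over each transfer always suffice,
apart from the cost of connecting the transfers.

The second result concerns the number of actions, with cycles allowed.
For objects of comparable size and bounded aspect ratio, this number
can be approximated within $3/2+\varepsilon$
(Theorem~\ref{t:grasp-alg}). Assuming the Unique Games Conjecture and
$\mathrm{P}\ne\mathrm{NP}$, no constant below $3/2$ is achievable for
all fixed rectangular footprints (Theorem~\ref{t:grasp-hard}). The
results on travel do not use this conjecture.

\section{Contribution Relative to Prior Work}

\emph{Tabletop rearrangement.} The closest work is that of Han et
al.~\cite{Han17,Han18}, who relate \toro to the Euclidean traveling
salesman problem and, through a dependency graph~\cite{Berg09}, to the
feedback vertex set (FVS) problem. They point out that FVS is APX-hard,
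but give no approximation threshold for either objective.
Theorems~\ref{t:travel-hard} and~\ref{t:grasp-hard} strengthen their
Theorem~V.1, the first of them unconditionally. Gao et al.~\cite{Gao23}
study a different objective, the number of temporary locations in use
at one time. Their example of crossing rectangles is a building block
in Section~\ref{s:grasps}.

\emph{The lifting model} of Bereg and Dumitrescu~\cite{BD06} counts
moves only. They show that $9n/5$ moves suffice for $n$ discs of
arbitrary radii, which gives the ratio $9/5$, and they treat unlabeled
congruent discs by partitioning the plane. Theorem~\ref{t:grasp-alg}
lowers the ratio to $3/2+\varepsilon$ for labeled discs of comparable
radii and also covers other shapes. It combines the grid shifting of
Hochbaum and Maass~\cite{HM85} with the folklore rule of keeping either
all forward or all backward arcs of a digraph.

\emph{Feedback problems.} Directed FVS has an
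$O(\log n\log\log n)$-approximation~\cite{ENSS98}, and a recent
preprint states that every constant factor is NP-hard~\cite{OAI26}.
Such results bear on the number of \emph{additional} grasps. They do
not determine the ratio for the total number, and they say nothing
about acyclic instances. The lower bound of $3/2$ is derived from the
hardness of maximum acyclic subgraph~\cite{GHMRC11}.

\emph{Routing with precedence constraints.} Without overlaps, \toro is
a stacker crane problem~\cite{FHK78}. Charikar et al.~\cite{CMRS97}
prove hardness of approximation for tours with arbitrary precedence
constraints by way of shortest common supersequences. In \toro a
constraint can only join a goal to a start that it overlaps, and this
restriction is what permits a constant ratio. The reduction below
borrows vertex splitting from Karp's reduction to feedback arc
set~\cite{Karp72}, and amplification by products from work such as that
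of Jiang and Li~\cite{JL95}. The algorithm uses the classical doubling
of a spanning tree~\cite{RSL77,FHK78}. The new ingredients are a planar
gadget whose cost changes by a factor close to $4$, and a traversal
that respects the constraints with four passes per transfer.

\section{Problem Statement}

This section recalls the model of \cite{Han17} and fixes notation.

\subsection{Objects, Buffers and Plans}

There are $n$ labeled objects $o_1,\dots,o_n$. Each has an open planar
footprint and a grasp point. Object $o_i$ has a start pose $s_i$ and a
different goal pose $g_i$. The distance between two poses is the
Euclidean distance between their grasp points. No two starts overlap,
and no two goals overlap. There are also at least $n$ \emph{buffers}:
poses off the table that hold one object each and overlap no start,
goal or other buffer. Coordinates are rational, and overlaps are
assumed to be testable in polynomial time.

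An \emph{action} carries one object to a new, collision-free pose,
which is either its goal or a buffer. A \emph{plan} $\actions$ is a
sequence of actions that takes all objects from their starts to their
goals. The end-effector begins at a rest position $s_M$ and ends at a
rest position $g_M$.

The objects are \emph{$\kappa$-similar} if each footprint contains an
open disc of radius $1$ and lies within distance $\kappa$ of its grasp
point. After scaling, copies of finitely many fixed bounded shapes are
$\kappa$-similar for some constant $\kappa$. \emph{Unit discs} have
radius $1$ and are grasped at their centers, so they are $1$-similar.

\subsection{Optimization Criteria}

Let $D(\actions)$ be the total distance traveled, loaded and empty.
With costs $c_g$ per grasp, $c_r$ per release and $c_m$ per unit of
distance, the total cost is
\begin{equation}\label{e:cost}
c_T=|\actions|(c_g+c_r)+c_mD(\actions).
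\end{equation}
As in \cite{Han17}, the first term has priority.

\begin{problem}[Cost-optimal \toro]
Find a plan that minimizes $|\actions|$ and, subject to this, minimizes
$D(\actions)$. The travel of such a plan is denoted by $D^*$.
\end{problem}

\subsection{The Dependency Graph}

The digraph $G_{dep}$ has the objects as vertices and an arc
$o_i\to o_j$, $i\ne j$, whenever $g_i$ overlaps $s_j$. An FVS is a set
of vertices that meets every directed cycle. Let $n_{fvs}$ be the least
size of an FVS of $G_{dep}$.

\begin{observation}[{\cite{Han17}}]\label{o:fvs}
Every FVS $B$ yields a plan with $n+|B|$ actions, and the least number
of actions is $n+n_{fvs}$.
\end{observation}

Indeed, one can move $B$ to buffers, move the other objects in reverse
topological order, and empty the buffers. Conversely, the objects that
a plan moves only once induce an acyclic subgraph. In particular, if
$G_{dep}$ is acyclic, then $D^*$ is the least travel of a plan that
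uses no buffer.

\section{TORO: Approximating the Travel Distance}

Acyclic instances isolate the second objective, because their optimal
number of actions is $n$. The following theorem bounds what can be
achieved for them.

\begin{theorem}\label{t:travel-hard}
For every $\varepsilon>0$, it is NP-hard to approximate $D^*$ within
$4-\varepsilon$. This holds for unit discs with $s_M=g_M$ and an
acyclic dependency graph whose in-degrees and out-degrees are at most
two. For any fixed $c_g,c_r\ge0$ and $c_m>0$, the same is true of the
minimum of $c_T$ over all plans.
\end{theorem}

The proof has three steps. The first realizes arbitrary precedence
constraints with discs. The second builds a precedence relation for
which it is hard to decide whether related items can be processed at
the same time. The third replaces each item by a gadget that is cheap
to serve in a group and expensive to serve alone.

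\subsection{Realizing Precedence Constraints with Discs}

A \emph{job system} consists of finitely many jobs $e$, each with a
tail $s_e\in\mathbb Z^2$ and a head $g_e\in\mathbb Z^2$, and an acyclic
set of ordered pairs $(e,f)$ of jobs. For such a pair, $e$ \emph{waits
for} $f$. The pairs need not respect the geometry. Their failure to do
so is measured by
\[
W=\sum_{(e,f)}\dist(g_e,s_f).
\]
A \emph{route} is a closed polygonal walk from the origin that carries
every job once from its tail to its head, one job at a time, and each
after all the jobs it waits for. The instant between two consecutive
jobs counts as empty-handed. A route is \emph{careful} if, for every
job $e$, it is empty-handed at $g_e$ at some moment before $e$ begins
and after all jobs that $e$ waits for have ended. Let $R$ be the length
of a shortest route and $R_c$ that of a shortest careful route.

The next lemma extends the arc subdivision used in the proof of
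\cite[Theorem~V.1]{Han17}.

\begin{lemma}\label{l:realize}
Let $n$ be the number of jobs plus three times the number of pairs, and
let $\lambda\ge48n^2$ be an integer. One can construct in polynomial
time an instance with $n$ unit discs, with $s_M=g_M$ at the origin, and
with an acyclic dependency graph of in-degree and out-degree at most
two, such that
\[
R-1\le D^*/\lambda\le R_c+4W+1.
\]
\end{lemma}

\begin{IEEEproof}
Each start and goal is first given a \emph{nominal position} in
$\mathbb Z^2$. A job $e$ becomes an object that goes from $s_e$ to
$g_e$. A pair $a=(e,f)$ contributes three auxiliary objects: $u_a$ goes
from $g_e$ to $g_e$, $z_a$ goes from $g_e$ to $s_f$, and $w_a$ goes
from $s_f$ to $s_f$.

The following dependencies are prescribed. If $a_1,\dots,a_h$ are the
pairs with first entry $e$, and $h\ge1$, take the arcs
\[
e\to u_{a_1},\qquad u_{a_i}\to z_{a_i}\ \ (i\le h),\qquad
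u_{a_i}\to u_{a_{i+1}}\ \ (i<h).
\]
If $b_1,\dots,b_{h'}$ are the pairs with second entry $f$, and
$h'\ge1$, take the arcs
\[
z_{b_i}\to w_{b_i}\ \ (i\le h'),\qquad
w_{b_i}\to w_{b_{i+1}}\ \ (i<h'),\qquad w_{b_{h'}}\to f.
\]
The auxiliary objects induce no cycle. There is a path from a job $e$
to a job $f$ with only auxiliary interior vertices exactly when $e$
waits for $f$. Hence the digraph is acyclic. Its in-degrees and
out-degrees are at most two.

For each arc $o\to o'$, join the goal of $o$ to the start of $o'$. This
partitions the $2n$ poses into stars with at most two leaves. A star
with two leaves is centered at the goal of some $u_a$ or at the start
of some $w_a$. All poses of a star have the same nominal position.
Number the stars from $1$. If star $\nu$ has nominal position $q$, put
its center at $\lambda q+(0,3\nu)$ and its leaves at
$\lambda q+(\pm3/2,3\nu)$. Every pose is within $8n$ of $\lambda$ times
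its nominal position. Two discs overlap exactly when they are the
center and a leaf of one star. So both arrangements are feasible, and
$G_{dep}$ is the prescribed digraph.

A plan without buffers has $2n+1$ straight legs. Replacing every pose
by $\lambda$ times its nominal position changes its length by at most
$16n(2n+1)\le\lambda$. After scaling by $1/\lambda$ and ignoring the
auxiliary objects, such a plan becomes a route. This proves the lower
bound.

For the upper bound, take a careful route and work with nominal
positions. At the visit to $g_e$ promised for $e$, do the following for
each pair $a=(e,f)$. Walk to $s_f$ and move
$w_{b_{h'}},\dots,w_{b_1}$ in this order, unless they have already been
moved. Return to $g_e$, carry $z_a$ to $s_f$, and return again. When
all these pairs are handled, move $u_{a_h},\dots,u_{a_1}$. This
respects every dependency and adds $4W$ to the length in total.
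Straightening the empty legs and passing to the true poses gives the
upper bound.
\end{IEEEproof}

\subsection{A Hard Precedence Relation}

The starting point is a standard consequence of the PCP theorem.

\begin{lemma}\label{l:pcp}
For every $C>1$ there is a rational $\alpha\in(0,1)$ such that it is
NP-hard to distinguish between the following cases for a graph
$G=(V,E)$ with $N$ vertices. {\sc Yes}: some independent set has at
least $\alpha N$ vertices. {\sc No}: every independent set has at most
$\alpha N/C$ vertices.
\end{lemma}

\begin{IEEEproof}
By the PCP theorem~\cite{AS98,ALMSS98}, there is $\gamma>0$ such that
it is NP-hard to distinguish satisfiable 3-CNF formulas from those in
which at most a $1-\gamma$ fraction of the clauses can be satisfied.
Take a triangle for each clause and join contradictory literals. The
largest independent set then contains a fraction $1/3$, or at most
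$(1-\gamma)/3$, of the vertices. This fraction is multiplicative under
the lexicographic product of graphs. Take the $t$-th power, where
$(1-\gamma)^t\le1/C$, and put $\alpha=3^{-t}$.
\end{IEEEproof}

Fix a power of two $K\ge8$ and set
\[
k=K^6,\qquad \delta=3K^3,\qquad p=\log_2(2k),\qquad C=2pK^2.
\]
Let $\alpha$ and $G$ be as in Lemma~\ref{l:pcp}, and set
$r=p\lceil K/\alpha\rceil$. These constants satisfy
\begin{equation}\label{e:param}
\delta^2=9k,\qquad K\delta\le k,\qquad p\exp(-K)\le 1/K,\qquad
r\alpha/C\le1/K.
\end{equation}

On $Q=V\times\{0,1\}$, put $(u,0)\prec(v,1)$ whenever $u$ and $v$ are
adjacent, with no other relations. An \emph{item} is a sequence
$\pi=((v_1,\sigma_1),\dots,(v_r,\sigma_r))\in Q^r$. Its \emph{type} is
$(v_1,\dots,v_r)$. For distinct items, write $\pi\prec\pi'$ if
$\pi_i\prec\pi'_i$ at the first position $i$ where they differ. This
relation is acyclic, since the bit vector increases lexicographically
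along it. There are $Z=(2N)^r$ items.

\begin{lemma}\label{l:yes-order}
In the {\sc Yes} case, the items can be partitioned into a sequence of
groups such that $\pi\prec\pi'$ implies that $\pi$ is in an earlier
group than $\pi'$. Each group is either a singleton or consists of $2k$
items of one type, and there are at most $Z/K$ singletons.
\end{lemma}

\begin{IEEEproof}
Let $I$ be independent with $|I|\ge\alpha N$. Give $(v,\sigma)$ rank
$1$ if $v\in I$, and rank $2\sigma$ otherwise. Because $I$ contains no
edge, the rank strictly increases along $\prec$ in $Q$. The vector of
ranks of an item therefore strictly increases, in lexicographic order,
along $\prec$ in $Q^r$.

Form classes of items with equal type and equal rank vector. List the
classes by rank vector, breaking ties arbitrarily. If $j$ entries of a
type lie in $I$, then each class of that type has $2^j$ items. Split
such a class into groups of size $2^p=2k$ if $j\ge p$, and into
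singletons otherwise.

Divide the $r$ positions into $p$ blocks of length
$\lceil K/\alpha\rceil$. A type with $j<p$ has a block without an entry
in $I$. For a uniformly random item this has probability at most
$p(1-\alpha)^{K/\alpha}\le p\exp(-K)\le1/K$.
\end{IEEEproof}

\begin{lemma}\label{l:no-order}
In the {\sc No} case, assign a bounded closed interval $T(\pi)$ to each
item, so that $T(\pi)$ lies strictly before $T(\pi')$ whenever
$\pi\prec\pi'$. Call an item \emph{isolated} if its interval is
disjoint from the intervals of all other items of its type. Then at
least $(1-1/K)Z$ items are isolated.
\end{lemma}

\begin{IEEEproof}
Let $\omega\in Q^{i-1}$ with $1\le i\le r$. Let $T_\omega(v,\sigma)$ be
the smallest interval that contains $T(\pi)$ for all items $\pi$
beginning with $\omega,(v,\sigma)$. Define
\[
I_\omega=\{v\in V:\ T_\omega(v,0)\cap T_\omega(v,1)\ne\emptyset\}.
\]
This set is independent, for adjacent $u,v\in I_\omega$ would give
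\[
\max T_\omega(u,0)<\min T_\omega(v,1)\le\max T_\omega(v,0)
<\min T_\omega(u,1)\le\max T_\omega(u,0).
\]
Hence $|I_\omega|\le\alpha N/C$.

In a uniformly random item $\pi$, the vertex $v_i$ is uniform and
independent of $\pi_1,\dots,\pi_{i-1}$. By a union bound
and~\eqref{e:param}, with probability at least $1-1/K$ one has
$v_i\notin I_{\pi_1\cdots\pi_{i-1}}$ for every $i$. Let $\pi$ be such
an item and $\pi'$ another item of the same type. Let $i$ be the first
position where they differ, and $\omega$ their common prefix of length
$i-1$. One of $T(\pi),T(\pi')$ lies in $T_\omega(v_i,0)$ and the other
in $T_\omega(v_i,1)$. These intervals are disjoint, so $\pi$ is
isolated.
\end{IEEEproof}

\subsection{The Gadget and the Hardness of \toro}

Number the types $\nu=0,\dots,N^r-1$. The \emph{site} of type $\nu$ is
the rectangle $[3k\nu,3k\nu+k]\times[\delta,K\delta]$. Each site has
diameter at most $2k$, and distinct sites are at least $2k$ apart. All
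sites together with the origin have diameter at most $3kZ$. Within a
site, abscissas are measured from its left side. \emph{Lane} $j$ is the
horizontal segment at height $j\delta$, for $1\le j\le K$.

Put $M=K^2Z^2$. Let $\zeta(\tau)$ be the distance from the integer
$\tau$ to the nearest multiple of $2k$. For each item $\pi$, create at
the site of its type the unit-length jobs
\[
(\pi,j,\tau)\quad\text{with tail }(\zeta(\tau+1),j\delta)
\text{ and head }(\zeta(\tau),j\delta),
\qquad 1\le j\le K,\quad 0\le\tau<Mk.
\]
The \emph{phase} of this job is $\lfloor\tau/k\rfloor$. The pairs are
as follows.
\begin{enumerate}
\item[(a)] If $k\nmid\tau$, then $(\pi,j,\tau)$ waits for
$(\pi,j,\tau-1)$.
\item[(b)] If $k\mid\tau$ and $\tau>0$, then $(\pi,j,\tau)$ waits for
$(\pi,j',\tau-1)$ for every $j'$.
\item[(c)] If $\pi\prec\pi'$, then $(\pi',j,0)$ waits for
$(\pi,j',Mk-1)$ for all $j,j'$.
\end{enumerate}
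The pairs are acyclic. They force each phase of an item to end before
its next phase begins. They also force all jobs of $\pi$ to precede all
jobs of $\pi'$ when $\pi\prec\pi'$.

The jobs of one item have total length $\ell=KMk$, and all jobs have
total length $\Lambda=Z\ell$. Pairs of kind (a) contribute nothing to
$W$. Those of kind (b) contribute at most
$ZMK^2\cdot K\delta=3\Lambda/K$. Those of kind (c) contribute at most
$Z^2K^2\cdot3kZ=3\Lambda/K$. Thus
\begin{equation}\label{e:W}
W\le6\Lambda/K.
\end{equation}

\begin{lemma}\label{l:yes}
In the {\sc Yes} case, $R_c\le(1+7/K)\Lambda$.
\end{lemma}

\begin{IEEEproof}
Serve the groups of Lemma~\ref{l:yes-order} in order. This satisfies
all pairs of kind (c). Travel between groups, and from and to the
origin, costs at most $(Z+1)\cdot3kZ\le\Lambda/K$.

\emph{Singletons.} Proceed phase by phase, and within a phase lane by
lane. Begin each job empty-handed at its head, walk to its tail, carry
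it to its head, and walk back to its tail. That point is the head of
the next job in the lane. One lane of one phase costs $3k$, and
reaching its first head from within the site costs at most $2k$. This
is careful and costs at most $5\ell$ per item. All singletons together
cost at most $5\Lambda/K$.

\emph{Full groups.} Let the items be $\pi_0,\dots,\pi_{2k-1}$. Use
rounds $t=0,\dots,Mk+2k-2$. In every round, make one lap in each lane.
The lap in lane $j$ visits the points $(\zeta(b),j\delta)$ for the
indices $b=2k,2k-1,\dots,0$. On the step from index $b+1$ to index $b$,
let $i\in\{0,\dots,2k-1\}$ satisfy $t-i\equiv b\pmod{2k}$. Carry the
job $(\pi_i,j,t-i)$ if it exists, and walk empty otherwise. Since
$\zeta$ has period $2k$, the step leads from the tail of this job to
its head. The job $(\pi_i,j,\tau)$ is carried in round $\tau+i$, so the
pairs of kinds (a) and (b) are satisfied.

Before each step with $b\in\{0,k\}$, insert an empty excursion of
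length $2$ to the end of that step and back. This provides the required
visit for all jobs with $k\mid\tau$.

Any other job $e$ is carried from index $b+1$ to index $b$ in some
round $t$, where $b\notin\{0,k\}$. The only job it waits for is carried
in the same lane, from index $b$ to index $b-1$, in round $t-1$. The
head of $e$ is also visited at the index $b'=2k-b\ne b$. If $b'<b$, use
the visit to index $b'$ in round $t-1$. If $b'>b$, use the visit to
index $b'$ in round $t$. In both cases the visit lies between the two
jobs, so the route is careful.

A round costs at most $K(2k+4)+2K\delta$, including lane changes and
the return to the first lane. The group therefore costs at most
\[
(M+2)k\cdot K(2k+4+2\delta)
=2k\ell\Big(1+\frac2M\Big)\Big(1+\frac{2+\delta}{k}\Big)
\le2k\ell\Big(1+\frac1K\Big).
\]
All full groups together cost at most $(1+1/K)\Lambda$. Adding the
three contributions proves the lemma.
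\end{IEEEproof}

\begin{lemma}\label{l:no}
In the {\sc No} case, $R\ge(4-6/K)\Lambda$.
\end{lemma}

\begin{IEEEproof}
Fix a route. For each site, list its jobs in the order in which they
are carried. A \emph{hop} is the segment from the head of a job to the
tail of the next job in the same list. Charge the hop after $e$ to the
empty travel immediately after $e$ in the route. If the next job of the
route is at the same site, that travel is at least as long as the hop.
Otherwise it is at least $2k$, which again bounds the hop. So the
length of the route is at least the total length of all jobs and hops.

Let $T(\pi)$ be the interval from the first to the last position of a
job of $\pi$ in the sequence of all jobs. Lemma~\ref{l:no-order}
applies. The jobs of an isolated item are consecutive in the list of
its site, and so are the $Kk$ jobs of each of its phases.

Consider one such phase, and reflect the site horizontally if the phase
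is odd. A job with $y=\tau\bmod k$ then has its head at abscissa $y$
and its tail at abscissa $y+1$. The claim is that a hop between
consecutive jobs of the phase, with values $y$ and $y'$, has length at
least
\begin{equation}\label{e:hop}
3+y-y'.
\end{equation}
If the jobs are in the same lane, then $y'=y+1$ and the hop has length
$2$, as required. Otherwise put $x=y-y'\le k-1$. The squared length of
the hop is at least
\[
\delta^2+(x-1)^2\ge8(x+1)+(x-1)^2=(x+3)^2.
\]
This proves the claim.

The bounds~\eqref{e:hop} telescope. The $Kk-1$ hops inside the phase
have total length at least $3(Kk-1)-(k-1)\ge3Kk-2k$. With its jobs, the
phase contributes at least $(4K-2)k$. Each isolated item thus
contributes at least $(4-2/K)\ell$, and the route has length at least
$(1-1/K)(4-2/K)\Lambda\ge(4-6/K)\Lambda$.
\end{IEEEproof}

\begin{IEEEproof}[Proof of Theorem~\ref{t:travel-hard}]
For fixed $K$, the job system has size polynomial in $N$. Apply
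Lemma~\ref{l:realize} to it. By Lemmas~\ref{l:yes} and~\ref{l:no},
inequality~\eqref{e:W} and $\Lambda\ge K$,
\[
D^*\le(1+32/K)\lambda\Lambda\quad\text{in the {\sc Yes} case},\qquad
D^*\ge(4-7/K)\lambda\Lambda\quad\text{in the {\sc No} case}.
\]
The ratio exceeds $4-\varepsilon$ when $K$ is large enough.

For the statement about $c_T$, also require
$\lambda\ge n(c_g+c_r)/c_m$, and put the buffers off the table at
distance more than $4\lambda\Lambda$ from the origin. In the {\sc Yes}
case some plan has $c_T\le(1+33/K)c_m\lambda\Lambda$. In the {\sc No}
case every plan, with or without buffers, has
$c_T\ge(4-7/K)c_m\lambda\Lambda$.
\end{IEEEproof}

\begin{remark}
The statement about $c_T$ uses a table so large that travel outweighs
the fixed grasp costs. The statement about $D^*$ does not involve the
cost coefficients. Section~\ref{s:grasps} treats the first term
of~\eqref{e:cost} separately.
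\end{remark}

\subsection{An Algorithm with Ratio Four}

The algorithm is stated so that it also applies to cyclic instances,
once the use of buffers has been decided. Let $B$ be an FVS with
$|B|<n$, and assign distinct buffers to its objects. A \emph{$B$-plan}
moves each object of $B$ to its assigned buffer and later to its goal,
and moves every other object once. Let $D_B^*$ be the least travel of a
$B$-plan. If $G_{dep}$ is acyclic, then $D_\emptyset^*=D^*$.

\begin{theorem}\label{t:travel-alg}
For unit discs, given $B$ and its buffers, a $B$-plan with travel at
most $4D_B^*+\dist(s_M,g_M)$ can be computed in polynomial time.
\end{theorem}

All $B$-plans consist of the same $m=n+|B|$ \emph{transfers}. Each
transfer has two ends, a pick end and a place end. Let $L$ be the total
length of the transfers. For each arc $o_i\to o_j$, the transfer into
$g_i$ waits for the transfer out of $s_j$. A transfer out of a buffer
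also waits for the transfer into that buffer. The $B$-plans are exactly
the orders that respect these pairs. The pairs are acyclic: a transfer
into a buffer waits for nothing, nothing waits for a transfer out of a
buffer, and $B$ is an FVS. Say that $e$ \emph{needs} $f$ if $(e,f)$ is
in the transitive closure of the pairs.

Build a multigraph on the transfers. Its edges, called \emph{links},
are segments from an end of one transfer to an end of another. There
are two kinds.
\begin{enumerate}
\item Each waiting pair gives a \emph{dependency link} between the two
ends that cause it. For $\kappa$-similar objects its length is less
than $2\kappa$.
\item Define the gap between two transfers as the least distance from
an end of one to an end of the other. Each edge of a minimum spanning
tree $F$ for these gaps gives a \emph{tree link} between two closest
ends.
\end{enumerate}

A transfer is at first \emph{new}, then \emph{open}, and finally
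\emph{done}. It is \emph{available} if it is new and needs no open
transfer. Among all ends of transfers, let $x_0$ be one closest to the
set $\{s_M,g_M\}$, and let $e_0$ be its transfer. The end-effector
walks from $s_M$ to $x_0$, runs {\sc Serve}$(e_0,x_0)$ as given in
Alg.~\ref{a:serve}, and walks to $g_M$. Finally, the empty travel
between successive actions is straightened.

\begin{algorithm}[ht]
\DontPrintSemicolon
\KwIn{An available transfer $e$ with ends $x,x'$. The end-effector is
at $x$.}
mark $e$ open\;
{\sc Scan}$(e,x)$; walk to $x'$; {\sc Scan}$(e,x')$\label{ln:before}\;
walk to $x$ and back to $x'$, performing $e$ on the leg that starts at
its pick end\label{ln:carry}\;
mark $e$ done\;
{\sc Scan}$(e,x')$; walk to $x$; {\sc Scan}$(e,x)$\label{ln:after}\;
\BlankLine
\textbf{procedure} {\sc Scan}$(e,y)$:\;
\ForEach{link from the end $y$ of $e$ to an end $y'$ of a transfer $f$}{
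  \If{$f$ is available}{
    walk to $y'$; {\sc Serve}$(f,y')$; walk back to $y$\;}
}
\caption{{\sc Serve}$(e,x)$}
\label{a:serve}
\end{algorithm}

\begin{lemma}\label{l:serve}
The procedure runs in polynomial time and produces a $B$-plan.
\end{lemma}

\begin{IEEEproof}
Each transfer is served at most once, and each link is scanned at most
four times. So the procedure ends in polynomial time, and every
transfer that is opened is eventually done. A call to {\sc Serve}
returns with the same set of open transfers that it found.

\emph{The order is valid.} Let $O$ be the set of open transfers just
before $e$ is served, and suppose that $e$ waits for $f$. Their
dependency link is scanned in Line~\ref{ln:before}, when the open set
is $O\cup\{e\}$. Since $e$ was available, $f$ is not in $O$ and needs
no member of $O$. By acyclicity, $f$ does not need $e$. So $f$ is
either done already or is served at this scan. In both cases it is done
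before $e$ is performed in Line~\ref{ln:carry}.

\emph{Every transfer is served.} Suppose that the set $U$ of transfers
never served is nonempty. Let $X$ be the set of served transfers that
are needed by some member of $U$. The following fact is used twice.
\begin{quote}
$(*)$ If a link joins a served transfer $e$ to some $f\in U$, then some
member of $X$ is done later than $e$.
\end{quote}
To see this, consider the scan of that link in Line~\ref{ln:after} of
the call for $e$. The transfer $f$ is new and is not served, so it
needs a transfer that is open at that moment. That transfer belongs to
$X$ and is done after $e$.

The link graph is connected, so $(*)$ shows that $X\ne\emptyset$. Let
$e$ be the member of $X$ that is done last. Take a chain of waiting
pairs from a member of $U$ to $e$, and let $f$ be the transfer on it
that waits directly for $e$. If $f$ were served, it would belong to $X$
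and be done after $e$. Hence $f\in U$. Applying $(*)$ to the dependency
link between $e$ and $f$ contradicts the choice of $e$.
\end{IEEEproof}

\begin{IEEEproof}[Proof of Theorem~\ref{t:travel-alg}]
Consider $\kappa$-similar objects first. Let $h_0,\dots,h_m$ be the
lengths of the empty legs of an optimal $B$-plan, in order. Then
$D_B^*=L+\sum_{i=0}^m h_i$.

The procedure walks along each transfer four times. The links it walks
along form a spanning tree $S$, and it walks along each of them twice.
The links of $S\setminus F$ are dependency links, and
$|S\setminus F|=|F\setminus S|$. Writing $|a|$ for the length of a
link,
\[
\sum_{a\in S}|a|\le\sum_{a\in F}\max(2\kappa,|a|)
\le\sum_{i=1}^{m-1}\max(2\kappa,h_i).
\]
For the second inequality, note that $F$ remains a minimum spanning
tree when a nondecreasing function is applied to all gaps. Consecutive
transfers of the optimal plan form a spanning path whose gaps are at
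most $h_1,\dots,h_{m-1}$.

The point $x_0$ is within $\min(h_0,h_m)$ of one of the rest positions.
The first and last walks thus cost at most $h_0+h_m+\dist(s_M,g_M)$.
The travel $D$ of the computed plan satisfies
\begin{equation}\label{e:alg}
D\le4L+2\sum_{i=1}^{m-1}\max(2\kappa,h_i)+h_0+h_m+\dist(s_M,g_M).
\end{equation}

Now let the objects be unit discs, and put $H=\sum_{i=1}^{m-1}h_i$. If
two consecutive actions move different discs, both discs are at rest
between these actions. They do not overlap, so the empty leg has length
at least $2$. This happens at least $n-1$ times, which gives
$H\ge2(n-1)\ge2|B|$. Two consecutive actions move the same disc at most
$|B|$ times. Therefore
\[
\sum_{i=1}^{m-1}\max(2,h_i)\le H+2|B|\le2H.
\]
With $\kappa=1$, inequality~\eqref{e:alg} gives
$D\le4D_B^*+\dist(s_M,g_M)$.
\end{IEEEproof}

\begin{corollary}
For unit discs with an acyclic dependency graph and $s_M=g_M$, a plan
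with the fewest actions and travel at most $4D^*$ can be found in
polynomial time. No smaller constant is possible unless
$\mathrm{P}=\mathrm{NP}$.
\end{corollary}

\begin{remark}
For $\kappa$-similar objects of any shape and $s_M=g_M$,
inequality~\eqref{e:alg} gives $D\le4D_B^*+4\kappa m$. If
$3(c_g+c_r)\ge4\kappa c_m$, the computed plan is therefore within a
factor $4$ of the best $B$-plan in total cost $c_T$. The condition
holds as soon as a grasp and a release cost as much as traveling the
distance $2\kappa$.
\end{remark}

\section{TORO: Approximating the Number of Grasps}\label{s:grasps}

When $G_{dep}$ has cycles, the first objective is $n+n_{fvs}$. Sending
every object through a buffer gives the ratio $2$. This section shows
that geometry lowers the ratio to $3/2+\varepsilon$, and gives a
conditional lower bound that matches it.

\subsection{Hardness for Identical Rectangles}

For a directed multigraph $\Gamma$, let $\val(\Gamma)$ be the largest
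fraction of its arcs that point forward in a linear order of its
vertices. Guruswami et al.~\cite{GHMRC11} prove that, assuming the
Unique Games Conjecture, for every $\gamma>0$ it is NP-hard to
distinguish
\begin{equation}\label{e:mas}
\val(\Gamma)\ge1-\gamma\qquad\text{from}\qquad
\val(\Gamma)\le1/2+\gamma.
\end{equation}
Their statement allows arc weights. Rounding the weights to
multiplicities changes the value by $O(\gamma)$. So does deleting
loops, since an instance with more than a $\gamma$ fraction of loops
can be rejected at once. Hence $\Gamma$ may be taken to be a loopless
multigraph.

To obtain a footprint that does not grow with the input, the degrees
must be bounded. The following auxiliary lemma does this by the usual
device of replacing vertices with expanders~\cite{PY91}.

\begin{lemma}\label{l:degree}
For every integer $t\ge2$ there is an integer $d$ with the following
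property. A loopless directed multigraph $\Gamma$ can be converted in
polynomial time into a loopless directed multigraph $\Gamma'$ with all
degrees at most $d$ and
$\val(\Gamma)\le\val(\Gamma')\le\val(\Gamma)+4/t$.
\end{lemma}

\begin{IEEEproof}
See the Appendix.
\end{IEEEproof}

\begin{theorem}\label{t:grasp-hard}
Assume the Unique Games Conjecture. For every $\varepsilon>0$ there is
a rectangle such that the least number of actions is NP-hard to
approximate within $3/2-\varepsilon$ when all footprints are congruent
to that rectangle.
\end{theorem}

\begin{IEEEproof}
Apply Lemma~\ref{l:degree} to an instance of~\eqref{e:mas}. Give each
vertex of $\Gamma'$ its own square of side $3d$, divided into $d$ rows
and $d$ columns of width $3$. For each arc $(u,v)$, create an object
with a $2\times3d$ footprint. It starts horizontally in a row of its
own in the square of $u$. It ends vertically in a column of its own in
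the square of $v$.

Both arrangements are feasible. The goal of the object for $(u,v)$
overlaps exactly the starts of the objects for arcs leaving $v$. So a
set of objects induces an acyclic subgraph of $G_{dep}$ exactly when
the corresponding arcs of $\Gamma'$ contain no directed cycle. By
Observation~\ref{o:fvs}, the least number of actions is
$n(2-\val(\Gamma'))$. This is at most $(1+\gamma)n$ in the first case
of~\eqref{e:mas}, and at least $(3/2-\gamma-4/t)n$ in the second.
Choose $\gamma$ small and $t$ large in terms of $\varepsilon$.
\end{IEEEproof}

\subsection{An Algorithm for Objects of Similar Geometry}

\begin{theorem}\label{t:grasp-alg}
Fix $\kappa\ge1$ and $0<\varepsilon\le1$. For $\kappa$-similar objects,
an FVS $B$ with $|B|\le n_{fvs}+(1/2+\varepsilon)n$ can be computed in
polynomial time. It yields a plan whose number of actions is at most
$3/2+\varepsilon$ times the minimum.
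\end{theorem}

\begin{IEEEproof}
Round $\kappa$ up to an integer and put $t=\lceil2/\varepsilon\rceil$.
For each shift $a\in\{0,\dots,t-1\}$, consider the grid whose
horizontal and vertical lines have coordinates in
$4\kappa(a+t\mathbb Z)$. Call $o_i$ \emph{marginal} if $g_i$ is at
distance less than $2\kappa$ from a grid line. An object is marginal
for at most two shifts, one for each coordinate. Choose a shift with at
most $2n/t\le\varepsilon n$ marginal objects.

Order the half-open grid cells lexicographically. A non-marginal object
is \emph{rising}, \emph{falling} or \emph{local} according as the cell
of its goal comes after, comes before, or equals the cell of its start.
Let $B$ consist of
\begin{enumerate}
\item all marginal objects,
\item the smaller of the sets of rising and of falling objects, and
\item for each cell, a minimum FVS of the subgraph induced by its local
objects.
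\end{enumerate}
The objects that start in one cell contain disjoint unit discs inside a
square of side $4\kappa t+2\kappa$. There are
$O(\kappa^2/\varepsilon^2)$ of them, so the third step takes constant
time per occupied cell by exhaustive search.

Suppose that the falling objects were put into $B$; the other case is
symmetric. Let $o_i\to o_j$ be an arc with both objects outside $B$.
Then $\dist(g_i,s_j)<2\kappa$ and $o_i$ is not marginal, so $s_j$ lies
in the cell of $g_i$. The cell of $s_j$ therefore does not come before
the cell of $s_i$, and the two are equal only if $o_i$ is local. A
cycle avoiding $B$ would consist of local objects of a single cell,
which the third step excludes. Hence $B$ is an FVS.

The subgraphs in the third step are vertex-disjoint, so their minimum
FVS sizes add up to at most $n_{fvs}$. Thus
$|B|\le\varepsilon n+n/2+n_{fvs}$, and
$n+|B|\le(3/2+\varepsilon)(n+n_{fvs})$.
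\end{IEEEproof}

\begin{remark}
The rectangle in Theorem~\ref{t:grasp-hard} is $2d$-similar, with $d$
depending on $\varepsilon$. Under the Unique Games Conjecture and
$\mathrm{P}\ne\mathrm{NP}$, the number $3/2$ is thus the infimum of the
ratios achievable for all fixed $\kappa$. A particular shape, such as
the disc, may allow a smaller ratio.
\end{remark}

\section{Conclusion}

This paper sharpens the NP-hardness of cost-optimal \toro to
approximation thresholds for its two objectives. For travel, the
threshold is $4$ on acyclic unit-disc instances with a single rest
position, unless $\mathrm{P}=\mathrm{NP}$. For the number of actions,
taken over all fixed classes of $\kappa$-similar objects, it is $3/2$
if the Unique Games Conjecture is also assumed.

Three questions remain. With distinct rest positions, the results place
the travel threshold for acyclic unit-disc instances between $4$ and
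$5$. On cyclic instances, the travel guarantee is relative to a given
FVS and assignment of buffers, and it does not cover the choice of
either. The exact threshold for the number of actions on unit discs is
also not determined here.

\appendices
\section{Bounding the Degrees}

\begin{IEEEproof}[Proof of Lemma~\ref{l:degree}]
The proof uses explicit expanders~\cite[Ch.~21]{AB09}. For every
$\mu>0$ there is $d_0$ such that, on any number of vertices, one can
construct in polynomial time a $d_0$-regular undirected multigraph,
with loops allowed, whose random-walk matrix has all nontrivial
eigenvalues in $[-\mu,\mu]$. Take $\mu=1/t^2$.

Delete the isolated vertices of $\Gamma$ and repeat each arc $t$ times.
This leaves $\val(\Gamma)$ unchanged. The vertices of $\Gamma'$ are the
pairs $(a,v)$ in which $v$ is an end of the arc $a$. Let $C_v$ be the
set of pairs with second entry $v$. Its size is a multiple of $t$. Put
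an auxiliary expander on each $C_v$. For every arc $a=(u,v)$, add to
$\Gamma'$ an arc from each expander neighbor of $(a,u)$ to each
expander neighbor of $(a,v)$, counted with multiplicity. The result has
no loops, and each vertex meets $d=d_0^2$ arcs. Listing the sets $C_v$
in an optimal order for $\Gamma$ shows that
$\val(\Gamma')\ge\val(\Gamma)$.

Now fix any order of the vertices of $\Gamma'$. For $h\in C_v$, let
$X_h$ be a random expander neighbor of $h$, and let $Y_v$ be uniform in
$C_v$. Take all these variables to be independent. Put
\[
\theta_h=\max_S\big|\Pr[X_h\in S]-\Pr[Y_v\in S]\big|,
\]
where $S$ ranges over the initial segments of $C_v$ in the fixed order.
Let $S_j$ consist of the first $j|C_v|/t$ elements, for $0\le j\le t$.
Every initial segment lies between two consecutive sets $S_j$, so
\[
\theta_h\le\frac1t+\sum_{j=1}^t\Big|\Pr[X_h\in S_j]-\frac jt\Big|.
\]
Apply the eigenvalue bound to the indicator of $S_j$ minus its mean,
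and then the Cauchy--Schwarz inequality. Each term of the sum has
average at most $\mu$ over $h\in C_v$. Hence the average of $\theta_h$
over $C_v$ is at most $2/t$.

For an arc $a=(u,v)$, replace the two variables one at a time,
conditioning on the other. The event in question is then an initial
segment or the complement of one, so
\[
\Pr[X_{(a,u)}<X_{(a,v)}]\le\Pr[Y_u<Y_v]+\theta_{(a,u)}+\theta_{(a,v)}.
\]
Average over $a$. The left side becomes the fraction of forward arcs of
$\Gamma'$. The first term on the right averages to at most
$\val(\Gamma)$, since every outcome of the variables $Y_v$ orders the
vertices of $\Gamma$. Each vertex of $\Gamma'$ occurs exactly once in
the remaining two terms, so together they average to at most $4/t$.
\end{IEEEproof}

\end{document}
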